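# Convergent Multi-Class Flows for Pseudo-Labels: Label Priors, Rates and a Counterexample for the 1-Laplacian Graph Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph energies provide pseudo-labels for semi-supervised classification. The CREPE model of Aviles-Rivero et al. computes them by minimising a sum of coupled Rayleigh quotients of the normalised graph 1-Laplacian. Its convergence theorem covers only the binary flow without labels, and gives convergence along a subsequence. We treat the multi-class problem with label priors. Firstly, we show that a reweighted flow with a line search decreases the sum of quotients for any number of classes and any time step, even with inexact inner solves. For every semi-algebraic balancing norm, its whole trajectory has finite length and converges to a steady point at which every class function changes sign. Secondly, for the $\ell_1$ norm we obtain a rate whose exponent depends only on the number of classes. Thirdly, we show that the original flow has to be modified. On one graph with 40 nodes and three classes, it fails to converge for every time step, from an open set of initial data, with or without labels.

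**Index Terms.** Semi-supervised learning, graph 1-Laplacian, sum of ratios, pseudo-labelling, Łojasiewicz inequality.

## 1 Introduction

When few samples are annotated, a classifier can be trained on pseudo-labels inferred from a similarity graph. Total variation energies suit this task because they favour sharp transitions between classes. Balancing the classes makes these energies non-convex as well as non-smooth. One therefore needs to know whether the iteration that minimises them settles.

Aviles-Rivero et al. [1] proposed such an iteration for the normalised 1-Laplacian. Their main theorem [1, Proposition 3] concerns the binary flow without labels, and its proof gives a subsequence converging to a non-constant steady point. For several classes they prove a weighted inequality [1, Proposition 4], and point out that it does not imply descent of the energy. The flow with label priors, which produces their pseudo-labels, is not analysed.

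**Contributions.** We extend the convergence theorem to that setting.

- We give a scheme that contains the binary flow of [1] as a special case (Proposition 5). With label priors and any number $L$ of classes, it decreases the energy, and its whole trajectory converges to a steady point with no constant class (Proposition 6, the main result). Each step solves one convex problem up to a constant factor.
- For the $\ell_1$ balancing norm, the energy converges at rate $O(k^{-\nu/(\nu-2)})$ and the iterates at rate $O(k^{-1/(\nu-2)})$, where $\nu=3\cdot6^{4L+1}$. These exponents do not depend on the graph, its size or its labels.
- We prove that the unmodified multi-class flow of [1] admits no general convergence theorem, however small the time step (Proposition 7).

## 2 Related Work

**Schemes for a Single Ratio.** Descent methods for one Rayleigh quotient include the inverse power method [2], the RatioDCA-prox [3] and the flow of Feld et al. [4], on which [1] builds. Whole-sequence convergence is known for proximal methods with one ratio. In [5], a non-smooth denominator is handled by treating its subgradient as an extra variable, a device that we reuse.

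**Schemes for Sums of Ratios.** Bresson et al. [6] weight each class by the inverse of its denominator and obtain a weighted descent inequality. Rangapuram et al. [7] observe that the consequences of this inequality for the iterates are unclear. They introduce one auxiliary variable per ratio and prove monotone descent for a different algorithm. Neither work proves convergence of the iterates. Boţ, Dao and Li [8] prove whole-sequence convergence for a block coordinate method on a product of constraint sets, with differentiable ratios. Here the classes are coupled by hard constraints, and numerators and denominators may all be non-smooth.

**Łojasiewicz Techniques and Comparison to our Work.** We take the class weights from [6], and the line search and inexactness rule from forward–backward methods [9], [10]. Our summation argument is that of [11]. Working with the optimal value of the subproblem is in the spirit of [12]. Polyhedral cell decompositions are used in [13] to compute exponents for piecewise linear-quadratic functions on the sphere. What we add is the convergence theorem for coupled non-smooth ratios, a reduction to cubic polynomials in $4L+2$ variables, and the counterexample.

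## 3 Preliminaries

**Problem Statement.** Consider a graph with $n$ nodes, symmetric weights $w_{ij}\ge0$ and degrees $d_i=\sum_jw_{ij}>0$. Let $H$ be a norm on $\mathbb R^n$, and set

$$J(f)=\sum_{i<j}w_{ij}\Big|\frac{f_i}{d_i}-\frac{f_j}{d_j}\Big|,\qquad R(f)=\frac{J(f)}{H(f)}.$$

We write $\|\cdot\|$ for the Euclidean norm. Fix positive constants with $J\le K_J\|\cdot\|$ and $c_H\|\cdot\|\le H\le K_H\|\cdot\|$. Then $R\le\bar R:=K_J/c_H$. For $u=(u^1,\dots,u^L)$, let $\underline H(u)=\min_lH(u^l)$. The problem is to minimise

$$E(u)=\sum_{l=1}^LR(u^l)\quad\text{subject to}\quad u\in C,\ \ \|u\|=1,\ \ \underline H(u)>0. \tag{1}$$

Three constraint sets occur in [1].

- The binary set $C_{\rm bin}$ has $L=1$ and requires $\langle u,d\rangle=0$.
- The unlabelled set $C_0$ requires $\sum_lu^l=0$ and $\langle u^l,d\rangle=0$ for all $l$.
- The labelled set $C_\epsilon$, with $\epsilon>0$, requires $\sum_lu^l(x)=0$ at each unlabelled node $x$. At a node with label $l$, it requires $u^l(x)\ge\epsilon$ and $u^{l'}(x)\le-\epsilon$ for $l'\ne l$.

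The flow of [1] reads

$$u_{k+1/2}=\operatorname*{argmin}_{v\in C}\ \frac{\|v-u_k\|^2}{2\delta t}+\sum_l\Big(J(v^l)-R(u_k^l)\langle q_k^l-\tilde q_k^l,v^l\rangle\Big),\qquad u_{k+1}=\frac{u_{k+1/2}}{\|u_{k+1/2}\|}, \tag{2}$$

where $q_k^l\in\partial H(u_k^l)$ and $\tilde q_k^l$ is its orthogonal projection on $\mathbb Rd$. In [1], the conditions $\langle u^l,d\rangle=0$ are imposed initially and preserved by the unlabelled flow, so including them in $C_{\rm bin}$ and $C_0$ changes nothing.

Our analysis applies to any polyhedron $C$ with $sC\subset C$ for all $s\ge1$. We put $K=\{v\in C:\|v\|\le1\}$.

**Subdifferential.** We have $q\in\partial H(f)$ exactly when $q\in\partial H(0)$ and $\langle q,f\rangle=H(f)$. Given $u$ with $\underline H(u)>0$ and $q^l\in\partial H(u^l)$, define

$$N_l(v)=J(v^l)-R(u^l)\langle q^l,v^l\rangle,\qquad G_{u,q}(v)=\sum_l\frac{N_l(v)}{H(u^l)}.$$

These functions are convex, positively homogeneous and zero at $u$. Moreover,

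$$|N_l(v)|\le(K_J+\bar RK_H)\|v^l-u^l\|. \tag{3}$$

**Proposition 1.** *Let $M=2K_H(K_J+\bar RK_H)$. If $\underline H(u)\ge h>0$ and $\|z-u\|\le h/(2K_H)$, then $\underline H(z)\ge h/2$ and*

$$E(z)\le E(u)+G_{u,q}(z)+Mh^{-2}\|z-u\|^2.$$

*Proof.* The first claim holds because $H$ is $K_H$-Lipschitz. It follows that
$$|1/H(z^l)-1/H(u^l)|\le2K_Hh^{-2}\|z^l-u^l\|.$$
Since $H(z^l)\ge\langle q^l,z^l\rangle$, we also have $R(z^l)-R(u^l)\le N_l(z)/H(z^l)$. Combine these bounds with (3) and sum over $l$. ∎

**Steady Points.** A feasible point $u$ of (1) is *steady* if $G_{u,q}\ge0$ on $K$ for some $q^l\in\partial H(u^l)$. By Proposition 1 and the scale invariance of $E$, every local minimiser is steady. If $H$ is differentiable at each $u^l$, steadiness says exactly that no directional derivative of $E$ into $K$ is negative. For $C_{\rm bin}$ it is the relation $R(u)(q-\tilde q)\in\partial J(u)$ of [1].

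**Łojasiewicz Inequalities.** Let $Z$ be compact and $f^*\in\mathbb R$. We use two published results.

**(Ł1)** [14, Theorem 3.1]. Let $f$ be semi-algebraic, finite and continuous on $Z$, and $+\infty$ elsewhere. There are $\theta\in(\frac12,1)$ and $c,r>0$ such that
$$\|\xi\|\ge c|f(\zeta)-f^*|^\theta$$
whenever $\zeta\in Z$, $|f(\zeta)-f^*|\le r$, and $\xi$ is a Fréchet subgradient of $f$ at $\zeta$.

**(Ł2)** [15]. If $f$ is a polynomial of degree at most three in at most $N$ variables, the same conclusion holds on $Z$ with $\xi=\nabla f(\zeta)$ and $\theta=1-1/(3\cdot6^{N-1})$.

The references state these inequalities near a critical point. They are immediate near other points, and a finite cover of $Z\cap\{f=f^*\}$ gives the forms above.

## 4 A Convergent Multi-Class Flow for the 1-Laplacian Graph Energy

This section defines the scheme, proves its convergence, and then specialises the result to the three constraint sets.

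*Core Idea.* The functional $G_{u,q}$ bounds the change of $E$ up to a second-order term, which a line search absorbs. The remaining energy is controlled through a Lagrangian of (1). On each polyhedral cell, this Lagrangian is a cubic polynomial in few variables.

Fix $0<\tau_-\le\tau_+$, $\eta\in(0,1]$, $\beta\in(0,1)$ and a feasible point $u_0$ of (1). At step $k$, choose any $q_k^l\in\partial H(u_k^l)$ and $\tau_k\in[\tau_-,\tau_+]$. Put

$$G_k=G_{u_k,q_k},\qquad F_k(v)=G_k(v)+\frac{\|v-u_k\|^2}{2\tau_k},\qquad\Delta_k=-\min_KF_k\ge0.$$

The scheme is

$$\begin{cases}v_k\in K\ \text{ with }\ F_k(v_k)\le-\eta\Delta_k,\\ z_k=u_k+t_k(v_k-u_k),\\ u_{k+1}=z_k/\|z_k\|,\end{cases} \tag{4}$$

where $t_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$\underline H(z_k)>0\quad\text{and}\quad E(z_k)\le E(u_k)+\beta t_kF_k(v_k). \tag{5}$$

Since $z_k\in K$ and $1/\|z_k\|\ge1$, the point $u_{k+1}$ is feasible. The first line of (4) is certified by $F_k(v_k)\le\eta D$ for any dual lower bound $D\le\min_KF_k$. The search (5) needs only evaluations of $E$.

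### 4.1 Convergence Analysis

Let $p_k$ be the exact minimiser of $F_k$ on $K$. It is used only in the proofs.

**Proposition 2.** *The scheme (4) is well defined. For each $h>0$ there is $t(h)>0$ such that, whenever $\underline H(u_k)\ge h$:*

1. $\|p_k-u_k\|^2\le2\tau_k\Delta_k$ *and* $\|u_{k+1}-u_k\|\le6\sqrt{\tau_+\Delta_k}$;
2. $E(u_k)-E(u_{k+1})\ge\beta\eta\,t(h)\Delta_k$.

*Every cluster point $u^*$ with $\underline H(u^*)>0$ is steady.*

*Proof.* Strong convexity gives $F_k(v)+\Delta_k\ge\|v-p_k\|^2/(2\tau_k)$ on $K$. As $F_k(u_k)=0$ and $F_k(v_k)\le0$, both points lie within $\sqrt{2\tau_k\Delta_k}$ of $p_k$. Hence $\|v_k-u_k\|^2\le8\tau_+\Delta_k$.

Let $z=u_k+t(v_k-u_k)$ with $0<t\le\min\{1,h/(4K_H)\}$. Convexity gives $G_k(z)\le tF_k(v_k)$. Since $\|z-u_k\|\le2t$, Proposition 1 applies. With $\Delta_k\le-F_k(v_k)/\eta$, it yields

$$E(z)-E(u_k)\le tF_k(v_k)\Big(1-\frac{8M\tau_+t}{\eta h^2}\Big).$$

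The line search therefore stops with

$$t_k\ge t(h):=\frac12\min\Big\{1,\frac h{4K_H},\frac{(1-\beta)\eta h^2}{8M\tau_+}\Big\}.$$

This proves point 2. Point 1 follows from $\|u_{k+1}-u_k\|\le2\|z_k-u_k\|$.

Finally, let a subsequence tend to $u^*$ with $\underline H(u^*)>0$. We may assume that $q_k^l\to q^l\in\partial H(u^{*l})$ along it. Since $E(u_k)$ converges, point 2 gives $\Delta_k\to0$ along the subsequence. Passing to the limit in $F_k\ge-\Delta_k$, we obtain
$$G_{u^*,q}(v)+\|v-u^*\|^2/(2\tau_-)\ge0\qquad(v\in K).$$
Apply this at $u^*+t(v-u^*)$, use convexity, divide by $t$ and let $t\to0$. This gives $G_{u^*,q}(v)\ge0$. ∎

The next estimate bounds the remaining energy by the decrease available in one step. We consider two assumptions.

**(A)** The norm $H$ is semi-algebraic, for instance $\ell_p$ with $p$ rational or infinite.

**(B)** The subgradients $q_k^l$ take finitely many values, for instance $H=\|\cdot\|_1$ and $q_k^l=\operatorname{sign}(u_k^l)$.

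**Proposition 3.** *Assume (A) or (B). Let $E^*=\lim_kE(u_k)$ and $h>0$. There are $\nu>2$ and $c_1>0$ such that, with $\theta=1-1/\nu$,*

$$(E(u_k)-E^*)^\theta\le c_1\sqrt{\Delta_k}\quad\text{whenever }\underline H(u_k)\ge h. \tag{6}$$

*Under (B) one can take $\nu=3\cdot6^{4L+1}$.*

*Proof.* We prove (6) for all sufficiently large $k$, and it is to be read in that sense throughout. We drop the index $k$. Implied constants do not depend on it.

*The Lagrangian.* On the compact set $Z=K\times[0,\bar R]^L\times[0,1/h]^L\times\partial H(0)^L$, define

$$\mathcal L(v,\lambda,\omega,q)=\sum_l\lambda_l+\sum_l\omega_l\big(J(v^l)-\lambda_l\langle q^l,v^l\rangle\big),$$

and extend it by $+\infty$. Consider the point $\zeta=(p,\lambda,\omega,q)$ with $\lambda_l=R(u^l)$ and $\omega_l=1/H(u^l)$. Then $\mathcal L(\zeta)=E(u)+G(p)$, so point 1 of Proposition 2 gives

$$|\mathcal L(\zeta)-E(u)|\le2\Delta. \tag{7}$$

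We claim that $\mathcal L$ has at $\zeta$ the Fréchet subgradient $\xi$ with components

$$\xi_v=\frac{u-p}\tau,\qquad\xi_{\lambda_l}=\omega_l\langle q^l,u^l-p^l\rangle,\qquad\xi_{\omega_l}=N_l(p),\qquad\xi_{q^l}=\omega_l\lambda_l(u^l-p^l).$$

Let $\zeta'=(v,\lambda',\omega',q')\in Z$. Optimality of $p$ gives $\mathcal L(v,\lambda,\omega,q)-\mathcal L(\zeta)\ge\langle\xi_v,v-p\rangle$. Next, $\mathcal L$ is a polynomial in $(\lambda,\omega,q)$ with coefficients Lipschitz in $v$, and $\omega_l\langle q^l,u^l\rangle=1$. Thus $\mathcal L(\zeta')-\mathcal L(v,\lambda,\omega,q)$ equals

$$\sum_l\Big(\xi_{\lambda_l}(\lambda_l'-\lambda_l)+\xi_{\omega_l}(\omega_l'-\omega_l)-\omega_l\lambda_l\langle p^l,q'^l-q^l\rangle\Big)+O(\|\zeta'-\zeta\|^2).$$

Since $\langle u^l,q'^l-q^l\rangle\le0$, the claim follows. By (3), $\|\xi\|=O(\|p-u\|)=O(\sqrt\Delta)$.

*Case (A).* Along the indices with $\underline H(u)\ge h$, we have $\Delta\to0$ by Proposition 2, and hence $\mathcal L(\zeta)\to E^*$. For large indices, (Ł1) gives

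$$|\mathcal L(\zeta)-E^*|^\theta=O(\sqrt\Delta). \tag{8}$$

By (7), $E(u)-E^*=O(\Delta+\Delta^{1/(2\theta)})=O(\Delta^{1/(2\theta)})$, which is (6).

*Case (B).* It suffices to prove (8) with the stated exponent. List the boundary hyperplanes of the half-spaces defining $C$, together with the hyperplanes $v^l_i/d_i=v^l_j/d_j$. Let $A$ be the intersection of those containing $p$, or the whole space if there are none. A neighbourhood of $p$ in $A$ lies in $C$, and on it each $J(v^l)$ agrees with a linear form $j_l(v)$. Only finitely many triples $(A,j,q)$ occur, so we may fix one.

Write $A=o+T$, where $T$ is a linear subspace and $o\perp T$. Write $p=o+\bar x$. For $x\in T$, set

$$P(x,\lambda,\omega,\mu)=\sum_l\lambda_l+\sum_l\omega_l\big(j_l(o+x)-\lambda_l\langle q^l,o^l+x^l\rangle\big)+\frac\mu2\big(\|x\|^2+\|o\|^2-1\big).$$

There are three situations, which we treat separately.

- If $\|p\|<1$, omit the last term.
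- If $\|o\|=1$, then $p=o$. Omit the last term and replace $T$ by $\{0\}$.
- Otherwise $\|\bar x\|^2=1-\|o\|^2$ is a fixed positive number. The point $p$ minimises $F$ locally on $A\cap\{\|v\|=1\}$. Take for $\mu$ its Lagrange multiplier. It is bounded, because the gradient of $F$ along $A$ is bounded.

In each situation, the value of $P$ at $(\bar x,\lambda,\omega,\mu)$ is $\mathcal L(\zeta)$. Its gradient there is $(\Pi_T\xi_v,\xi_\lambda,\xi_\omega,0)$, where $\Pi_T$ is the orthogonal projection on $T$. This gradient is $O(\sqrt\Delta)$.

Now $P$ depends on $x$ only through $\|x\|^2$ and $2L$ linear forms. Split $x=x'+x''$ orthogonally, with $x'$ in the span of the gradients of these forms on $T$. Then
$$P=\tilde P(x',s,\lambda,\omega,\mu),\qquad s=\|x''\|,$$
where $\tilde P$ is a polynomial of degree at most three in at most $4L+2$ variables. The two gradients have the same norm, since $\nabla_{x''}P=\mu x''$ and $\partial_s\tilde P=\mu s$. Applying (Ł2) to $\tilde P$ on a large ball gives (8) with $\nu=3\cdot6^{4L+1}$. ∎

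We can now prove convergence of the trajectory.

**Proposition 4.** *Assume (A) or (B), and suppose that $\underline H(u_k)$ does not tend to zero. Then $\sum_k\|u_{k+1}-u_k\|<\infty$, and $u_k$ converges to a steady point $u^*$. With $\nu$ as in Proposition 3,*

$$E(u_k)-E(u^*)=O\big(k^{-\nu/(\nu-2)}\big),\qquad\|u_k-u^*\|=O\big(k^{-1/(\nu-2)}\big). \tag{9}$$

*Proof.* There is a cluster point $u^*$ with $\underline H(u^*)>0$, and it is steady by Proposition 2. Choose $r,h>0$ such that $\underline H\ge h$ on the ball $B$ of radius $r$ around $u^*$. The numbers $e_k=E(u_k)-E(u^*)$ decrease to zero. If some $e_k$ vanishes, Proposition 2 shows that the sequence is constant from then on. So assume $e_k>0$ for all $k$.

Let $k$ be large and $u_k\in B$. Concavity, Proposition 2 and (6) give

$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\frac{e_k-e_{k+1}}{e_k^\theta}\ge c_2\sqrt{\Delta_k}\ge c_3\|u_{k+1}-u_k\|, \tag{10}$$

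with constants $c_2,c_3>0$. Choose a large $k_0$ with $\|u_{k_0}-u^*\|+e_{k_0}^{1-\theta}/c_3<r$. By induction and (10), all later iterates lie in $B$. Summing (10) proves finite length, convergence to $u^*$, and $\|u_k-u^*\|\le e_k^{1-\theta}/c_3$.

For $k\ge k_0$, Proposition 2 and (6) also give $e_k-e_{k+1}\ge c_4e_k^{2\theta}$ with $c_4>0$. By convexity of $e\mapsto e^{1-2\theta}$,
$$e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)c_4.$$
Hence $e_k=O(k^{-1/(2\theta-1)})$, and (9) follows. ∎

### 4.2 The Unlabelled Constraints

We first check that our scheme extends the one in the main theorem of [1].

**Proposition 5.** *Let $C=C_{\rm bin}$, $\eta=1$, $\beta\le c_H/K_H$ and $\tau_k=\delta t\,H(u_k)$. Then (4) and (2) generate the same iterates, and $\underline H(u_k)\ge c_H$.*

*Proof.* On $C$, the functional in (2) is $H(u_k)F_k$. Let $g$ equal $G_k$ on $C$ and $+\infty$ elsewhere, and let $v=u_{k+1/2}$. Then $\phi=(u_k-v)/\tau_k\in\partial g(v)$. Homogeneity gives $\langle\phi,u_k\rangle\le g(u_k)=0$, so

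$$\|v\|\ge\langle v,u_k\rangle\ge1. \tag{11}$$

For $\hat v=v/\|v\|$, we have $\phi\in\partial g(\hat v)$ and
$$(u_k-\hat v)/\tau_k=\phi+(\|v\|-1)\hat v/\tau_k.$$
The last term is an outer normal to the unit ball, so $\hat v=p_k=v_k$. Finally, $G_k(\hat v)\le F_k(\hat v)\le0$ implies

$$R(\hat v)-R(u_k)\le\frac{H(u_k)}{H(\hat v)}G_k(\hat v)\le\beta F_k(\hat v).$$

Thus $t_k=1$. The bound on $\underline H$ follows from $\|u_k\|=1$. ∎

For $C_0$ with $L\ge3$, Proposition 4 leaves the alternative $\underline H(u_k)\to0$. The possibility that a class vanishes is already noted in [1], and it can be handled by merging. Fix $0<h_0\le c_H/(2\sqrt L)$. Whenever $H(u_k^l)<h_0$, add that class to the one of largest Euclidean norm, delete it, and renormalise. Two remaining classes both have norm $1/\sqrt2$, so at most $L-2$ merges occur. Proposition 4 applies after the last one.

### 4.3 Convergence with Label Priors

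Labels prevent any class from vanishing, so no assumption on the trajectory is needed.

**Proposition 6 (main result).** *Let $L\ge2$ and $C=C_\epsilon$, with at least one labelled node in each class. Run (4) on any graph, from any feasible point, with any admissible parameters.*

1. *For every norm $H$, the energy $E(u_k)$ is non-increasing, $\sum_k\Delta_k<\infty$, and every cluster point is steady.*
2. *Under (A) or (B), the whole trajectory has finite length and converges to a steady point $u^*$ at the rates (9). Every $u^{*l}$ has both positive and negative entries.*
3. *For $H=\|\cdot\|_1$ and $q_k^l=\operatorname{sign}(u_k^l)$, the rates hold with $\nu=3\cdot6^{4L+1}$.*

*Proof.* Each class of a feasible point has an entry at least $\epsilon$ and an entry at most $-\epsilon$. These inequalities pass to the limit and give $\underline H(u_k)\ge c_H\epsilon$. Apply Propositions 2–4 with this lower bound. ∎

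In particular, the pseudo-label $\operatorname{argmax}_lu_k^l(x)$ is eventually constant at every node where $u^*(x)$ has a unique largest component. The soft labels of [1], namely $u_k^l(x)_+/\sum_ju_k^j(x)_+$, converge wherever $u^*(x)\ne0$.

## 5 A Counterexample for the Original Flow

This section shows that Proposition 6 is false for the flow (2).

### 5.1 Graph Description

The graph has 40 nodes, divided into eight groups. Group $i$ contains $2m_i$ nodes. For $i=1,2,3$, one node of group $i$ carries the label $i$. Table 1 lists the sizes, together with signs $s(i)$, positions $U(i)$ and numbers $r_i$ used in the proof.

**Table 1.** The groups.

| $i$ | $m_i$ | $s(i)$ | $U(i)$ | $r_i$ |
|---|---|---|---|---|
| 1 | 1 | $(1,-1,-1)$ | $(t,0,0)$ | $7$ |
| 2 | 4 | $(-1,1,-1)$ | $(0,t,0)$ | $7$ |
| 3 | 3 | $(-1,-1,1)$ | $(0,0,t)$ | $5$ |
| 4 | 3 | $(-1,1,1)$ | $(-t,t,t)$ | $-6$ |
| 5 | 4 | $(1,-1,1)$ | $(t,-t,t)$ | $-6$ |
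| 6 | 3 | $(1,1,-1)$ | $(t,t,-t)$ | $-7$ |
| 7 | 1 | $(1,-1,-1)$ | $(t+y,-y,0)$ | $0$ |
| 8 | 1 | $(1,-1,-1)$ | $(t+z,0,-z)$ | $0$ |

**Table 2.** The weights between groups, and fluxes used in the proof.

| $ij$ | $W_{ij}$ | $\phi_{ij}$ |
|---|---|---|
| 12 | $12+\alpha$ | $(12,-12,6)$ |
| 13 | $11-\alpha$ | $(11,7,-11)$ |
| 23 | $5$ | $(-3,5,-5)$ |
| 42 | $12$ | $(-12,-6,12)$ |
| 43 | $12$ | $(-12,12,-6)$ |
| 51 | $4$ | $(2,-4,4)$ |
| 53 | $17$ | $(17,-17,5)$ |
| 61 | $4$ | $(-2,4,-4)$ |
| 62 | $14$ | $(14,0,-14)$ |
| 71 | $5$ | $(5,-5,-3)$ |
| 81 | $5$ | $(5,-3,-5)$ |
| 75 | $1+2\alpha$ | $(1,1,-1)$ |
| 86 | $1-2\alpha$ | $(1,-1,1)$ |

For each pair in Table 2, join every node of group $i$ to every node of group $j$ with weight $W_{ij}/(2m_im_j)$. Make each group a clique with equal weights, chosen so that every node has degree $d_0$. We will fix $d_0$ large and then $\alpha>0$ small, both independently of $\delta t$.

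### 5.2 Result and Discussion

**Proposition 7.** *Let $L=3$ and $H=\|\cdot\|_1$. There are $d_0,\alpha,\epsilon_0>0$ with the following property. For every $\delta t>0$, there is a non-empty relatively open set of unit vectors $u_0\in C_0$ from which the flow (2), with $C=C_0$ or with $C=C_\epsilon$ and $0<\epsilon\le\epsilon_0$, satisfies:*

1. *all entries of all iterates have modulus at least $\epsilon_0$, so the subgradients are unique;*
2. *$\inf_k\|u_{k+1}-u_k\|>0$, and no cluster point is a fixed point of (2);*
3. *the soft labels do not converge.*

*Proof.* We construct an invariant cone over a square, in which the only fixed point repels all other trajectories.

Let $Q$ be the three-dimensional cone of configurations $U$ from Table 1 with $0\le y,z\le t$, after subtraction of their mean. That mean is

$$\tfrac1{20}\,(7t+y+z,\ 6t-y,\ 7t-z). \tag{12}$$

Then $Q\subset C_0$. For $t>0$, the components of (12) lie in $(0,t)$, so every non-zero element of $Q$ has the strict sign pattern $s$. Let $Q_1$ be the set of unit vectors of $Q$. Let $2\epsilon_0>0$ be the least modulus of an entry of an element of $Q_1$.

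Write $d_0J/2=\mathcal J_0+\alpha\mathcal J_1$, where $\mathcal J_0$ and $\mathcal J_1$ do not depend on $\alpha$. On functions constant on groups, $d_0J/2$ is $\sum W_{ij}|f(i)-f(j)|$, summed over Table 2. Put
$$h_l(v)=\tfrac12\langle s^l,v^l\rangle,\qquad(\lambda_1,\lambda_2,\lambda_3)=(6,4,4).$$
Each $s^l$ has zero sum over the nodes. With $a=2y-t$ and $b=2z-t$, the tables give, for $v\in Q$,

$$\begin{gathered}(h_1,h_2,h_3)=(13t+y+z,\ 14t+y,\ 13t+z),\\ \mathcal J_0(v^l)=\lambda_lh_l(v),\qquad\big(\mathcal J_1(v^l)\big)_{l=1}^3=(a-b,\,-a,\,b).\end{gathered} \tag{13}$$

*Step 1: a sharp minimum.* Let $V$ be the space of all $v$ with $\sum_lv^l(x)=0$ at unlabelled nodes. It contains both $C_0$ and $C_\epsilon$. Let $\hat Q$ be the sum of $Q$ and the constant configurations in $V$. We claim that, for $d_0$ large, there is $c>0$ with

$$\Phi(v):=\sum_l\big(\mathcal J_0(v^l)-\lambda_lh_l(v)\big)\ge c\operatorname{dist}(v,\hat Q)\qquad(v\in V). \tag{14}$$

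Set $\phi_{ji}=-\phi_{ij}$. Adding the rows of Table 2 incident to each group gives

$$\sum_j\phi^l_{ij}=m_i\lambda_ls^l(i)+r_i\qquad\text{for all }i,l.$$

Suppose first that $v\in V$ is constant on groups. Each group has an unlabelled node, so $\sum_lv^l(i)=0$ and the terms $r_i$ cancel. With $W^0$ denoting the weights at $\alpha=0$, we obtain

$$\Phi(v)=\sum_{ij}\sum_l\Big(W^0_{ij}|v^l(i)-v^l(j)|-\phi^l_{ij}\big(v^l(i)-v^l(j)\big)\Big).$$

Every term is non-negative. If $|\phi^l_{ij}|<W^0_{ij}$, the term vanishes exactly when $v^l(i)=v^l(j)$. Otherwise it vanishes exactly when $\phi^l_{ij}(v^l(i)-v^l(j))\ge0$.

Assume $\Phi(v)=0$. The first three rows of Table 2 force groups 1–3 into the positions of Table 1, up to a translation, with $t\ge0$. The next six rows fix two components, and hence all three, in each of groups 4–6. The next two give the positions of groups 7 and 8, with $y,z\ge0$. The last two give $y,z\le t$. Thus $v\in\hat Q$. Conversely, $\Phi=0$ on $\hat Q$ by (13).

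For general $v\in V$, let $\bar v$ copy onto each group the value at one of its unlabelled nodes. The terms of $\Phi$ outside the cliques have a Lipschitz constant independent of $d_0$, while the clique weights tend to infinity with $d_0$. For $d_0$ large, we therefore have $\Phi(v)\ge\Phi(\bar v)+\|v-\bar v\|$. So $\Phi$ is a non-negative polyhedral convex function on $V$ with zero set $\hat Q$. By Hoffman's bound [16], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. This gives (14).

*Step 2: invariance.* Let $u\in C_0$ be a unit vector near $Q_1$. Then $q^l=s^l$ and $\tilde q^l=0$. Put $\tau=2\delta t/d_0$. After multiplication by $d_0/2$, the functional in (2) becomes

$$F(v)=\frac{\|v-u\|^2}{2\tau}+\Phi(v)+\Psi_u(v),\qquad\Psi_u(v)=\sum_l\Big(\alpha\mathcal J_1(v^l)-\big(d_0R(u^l)-\lambda_l\big)h_l(v)\Big).$$

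For $u\in Q_1$, (13) gives $d_0R(u^l)-\lambda_l=\alpha\rho_l(u)$, where

$$(\rho_1,\rho_2,\rho_3)=\Big(\frac{a-b}{h_1},\,-\frac a{h_2},\,\frac b{h_3}\Big).$$

These numbers are bounded. Fix $\alpha>0$ so small that all edge weights are positive and $\Psi_u$ is $c/4$-Lipschitz for every $u\in Q_1$. This fixes the graph.

For $u$ close enough to $Q_1$, the function $\Psi_u$ is $c/3$-Lipschitz and $\operatorname{dist}(u,Q)\le c\tau/3$. Let $\Pi$ be the projection on $\hat Q$. From $\langle v-\Pi v,\Pi v-\Pi u\rangle\ge0$, we get

$$\|v-u\|^2-\|\Pi v-u\|^2\ge-2\|v-\Pi v\|\operatorname{dist}(u,Q).$$

With (14), this gives $F(v)-F(\Pi v)\ge\frac c3\|v-\Pi v\|$ on $V$. So the minimiser $v$ of $F$ on $V$ lies in $\hat Q$. Since $u$ has zero mean and $\Phi+\Psi_u$ is unchanged by adding constants, $v$ lies in $Q$.

The function $\Phi+\Psi_u$ is convex, positively homogeneous and zero at $u$. The argument for (11) therefore gives $\|v\|\ge1$. Hence $v\in C_0\cap C_\epsilon$ for $\epsilon\le\epsilon_0$, and $v$ is the minimiser for either constraint. One step of (2) is thus a continuous map $S(u)=v/\|v\|$ from a neighbourhood of $Q_1$ into $Q_1$.

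For $u\in Q_1$, (13) shows that $v$ minimises

$$\frac{\|v-u\|^2}{2\tau}-\alpha\Gamma_u(v)\ \text{ on }Q,\qquad\text{where }\ \Gamma_u(v)=\sum_l\rho_l(u)h_l(v). \tag{15}$$

The linear form $\Gamma_u$ depends only on the ray through $u$, and $\Gamma_u(u)=0$.

*Step 3: no point other than the centre is fixed.* Let $e\in Q_1$ be the point with $a=b=0$. To evaluate $\Gamma_u$, scale to $t=1$. Then $(a,b)\in[-1,1]^2$ and $13\le h_3\le h_1\le h_2\le15$. If $u$ and $u'$ have coordinates $(a,b)$ and $(a',b')$, then

$$2\Gamma_u(u')=(\rho_1+\rho_2)(a'-a)+(\rho_1+\rho_3)(b'-b). \tag{16}$$

Taking $(a',b')=(-b,a)$ gives

$$2\Gamma_u(u')=\frac{a^2}{h_2}+ab\Big(\frac1{h_2}+\frac1{h_3}-\frac2{h_1}\Big)+b^2\Big(\frac2{h_1}-\frac1{h_3}\Big)\ge\frac{13a^2-2|ab|+11b^2}{195}.$$

This is positive unless $a=b=0$.

Now suppose that $u\in Q_1$ and $S(u)=u$. The minimiser in (15) lies on the ray through $u$. It equals $u$, because $\Gamma_u(u)=0$. Optimality then gives $\Gamma_u\le0$ on $Q$, so $u=e$.

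*Step 4: the centre cannot be approached.* Taking $(a',b')=(0,0)$ in (16) gives

$$-a^2\Big(\frac1{h_1}-\frac1{h_2}\Big)-b^2\Big(\frac1{h_3}-\frac1{h_1}\Big)\le0,$$

so $\Gamma_u(e)\le0$. If the minimiser $v$ lies in the relative interior of $Q$, optimality in the direction $e$ gives
$$\langle v-u,e\rangle=\tau\alpha\Gamma_u(e)\le0.$$
Since $\|v\|\ge1$ and $\langle v,e\rangle>0$, it follows that $\langle S(u),e\rangle\le\langle u,e\rangle$.

Otherwise $\langle S(u),e\rangle\le\kappa$, where $\kappa<1$ is the maximum of $\langle\cdot,e\rangle$ over unit vectors in the relative boundary of $Q$. In both cases,

$$\langle S(u),e\rangle\le\max\{\kappa,\langle u,e\rangle\}\qquad(u\in Q_1). \tag{17}$$

By (17) and continuity, every unit vector $u_0\in C_0$ close enough to a given point of $Q_1\setminus\{e\}$ has $u_1\in Q_1\setminus\{e\}$. Point 1 follows. By (17) again, the iterates $u_k$ with $k\ge1$ stay in a compact subset of $Q_1\setminus\{e\}$. On that set, $\|S(u)-u\|$ has a positive minimum by Step 3. This proves point 2.

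Finally, by (12), the soft labels in groups 5 and 6 determine the proportions
$$(13t-y-z):(14t+y):(13t+z).$$
These three numbers sum to $40t$, so the proportions determine $y/t$ and $z/t$. The soft labels are thus a continuous injective function on the compact set $Q_1$. If they converged, so would $u_k$. This proves point 3. ∎

**Overall Remarks.** The failure of (2) is not caused by a large step, a vanishing class or a particular choice of subgradient. On the same labelled graph and from the same initial points, (4) converges by Proposition 6. Its limit is a first-order point and need not be a global minimiser. The constants in (9) depend on the instance and the trajectory, and we do not claim that the exponent is sharp. For norms satisfying neither (A) nor (B), we prove only descent and steadiness of cluster points.

## 6 Conclusion

We extended the convergence theorem for the 1-Laplacian graph energy from the binary unlabelled flow to any number of classes with label priors. The original multi-class flow can fail to converge for every time step. A reweighted flow with a line search decreases the energy, tolerates inexact inner solves, and converges along the whole sequence for semi-algebraic norms. For the $\ell_1$ norm, the exponent of its rate depends only on the number of classes. Its effect on classification accuracy remains to be tested.
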